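\documentclass[a4paper,11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks, linkcolor=blue, citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corol}[theorem]{Corollary}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A short proof of exact-data convergence for the range-relaxed\\
       nonstationary iterated Tikhonov method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Boiger, Leit\~ao and Svaiter proved that their {\em range-relaxed nonstationary
iterated Tikhonov} (rrNIT) method converges strongly to a solution of $Ax=y$,
when $A$ is a bounded linear operator between Hilbert spaces and the data
$y\in R(A)$ are exact. In this note we give a self-contained proof of this
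theorem in a few lines. Read backwards, the error recursion is given by a
polynomial in $A^*A$ with nonnegative coefficients, and multiplying it out shows
that the iterates form a Cauchy sequence. The proof needs no estimate for the
Lagrange multipliers, no spectral theory and no variational inequality.
\end{abstract}

\noindent{\small {\bf Keywords.} Iterated Tikhonov method; Strong convergence;
Linear inverse problems.}

\section{Introduction} \label{sec:intro}

This note contains an elementary proof of the convergence theorem for the rrNIT
method of Boiger, Leit\~ao and Svaiter \cite[Theorem~3.5]{BLS}. The theorem is
proved in its original generality, and the proof uses no result from \cite{BLS}
or from the other works cited below.

The {\em inverse problem} under consideration is the equation
\begin{equation} \label{eq:ip}
A x \ = \ y \, ,
\end{equation}
for a bounded linear map $A$ from a Hilbert space $X$ to a Hilbert space $Y$ and
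exact data $y$ in the range $R(A)$. Starting from $x_0\in X$, a {\em nonstationary
iterated Tikhonov} (NIT) method computes
\begin{equation} \label{eq:nit}
x_k \ = \ x_{k-1}-\lambda_k\,(I+\lambda_k A^*A)^{-1}A^*(Ax_{k-1}-y) \, ,
\qquad k\geq1 \, ,
\end{equation}
with Lagrange multipliers $\lambda_k>0$. For exact data, the rrNIT method accepts
any multiplier for which the new residual is at most a fixed fraction of the
current one.

\medskip\noindent
Several routes to the strong convergence of \eqref{eq:nit} are known.

$\bullet$ \ The proof in \cite{BLS} interprets each step as a projection onto a
level set of the residual and derives a positive lower bound for $\lambda_k$. It
then invokes the theorem of Brill and Schock \cite[Theorem~1.4]{BS}, by which
\eqref{eq:nit} converges to a solution whenever $\sum\lambda_k=\infty$. The
sufficiency of this condition is also contained in the work of Br\'ezis and Lions
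\cite{BL}. In regularization theory the iteration is usually analyzed through the
spectral calculus of $A^*A$, see Hanke and Groetsch \cite{HG}.

$\bullet$ \ One may first prove that $\sum\lambda_k\norm{Ax_k-y}^2<\infty$ and then
control the distance between iterates by tails of convergent series. This
technique is familiar from the analysis of the Landweber method in \cite{HNS}. It
is applied to an inertial extension of \eqref{eq:nit} in \cite[Theorem~2.8]{RLM}.

$\bullet$ \ One may combine two classical theorems \cite[Sec.~104]{RN}: products of
commuting positive operators are positive, and bounded monotone sequences of
self-adjoint operators converge strongly (Vigier's theorem). They apply to the
products of the resolvents $(I+\lambda_kA^*A)^{-1}$.

$\bullet$ \ The shortest self-contained argument known to us is that of Br\'ezis
and Lions \cite{BL} for the proximal point method applied to an even convex
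function; see \cite[Proposition~63]{PS}, and Bruck \cite{Br} for its
continuous-time predecessor. It tests the variational inequality of each step at
the reflection of a later iterate, and concludes with the parallelogram law.

\medskip
The last two routes are the closest to ours, and we borrow their final step: a
sequence is Cauchy if its squared increments are bounded by the decrements of a
nonnegative sequence. The simplification lies in how this bound is obtained. We
write the {\em earlier} error in terms of the {\em later} one. All inverses then
disappear, and the bound follows by multiplying out a product. We are not aware
of this computation in the literature on NIT methods, although each of its
ingredients is standard.

\medskip\noindent
Section~\ref{sec:method} recalls the method. Section~\ref{sec:conv} contains the
proof, followed by some by-products and a comparison with the earlier arguments.
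Section~\ref{sec:concl} concludes the note.

\section{The range-relaxed iterated Tikhonov method} \label{sec:method}

Throughout, $X$ and $Y$ are real or complex Hilbert spaces, and we assume:

\medskip
{\bf (A1)} Equation \eqref{eq:ip} has at least one solution.

\smallskip
{\bf (A2)} $A:X\to Y$ is linear and bounded.

\medskip\noindent
In \cite{BLS} the operator is also assumed to be ill-posed, which is not needed
here. For noise level $\delta=0$, Algorithm~2 of \cite{BLS} takes the following
form.

\begin{center}
\fbox{\parbox{12.5cm}{
$[1]$ fix $x_0\in X$ and $p\in(0,1)$; let $k:=0$;
\smallskip

$[2]$ while $Ax_k\neq y$ do
\smallskip

\qquad $[2.1]$ $k:=k+1$;
\smallskip

\qquad $[2.2]$ take any $\lambda_k>0$ such that the point $x_k$ in \eqref{eq:nit}
satisfies
\begin{equation} \label{eq:range}
\norm{Ax_k-y} \ \leq \ p\,\norm{Ax_{k-1}-y} \, .
\end{equation}
}}

\smallskip
Algorithm 1: The rrNIT method for exact data.
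\end{center}

If the loop stops, its last iterate solves \eqref{eq:ip}. In that case we continue
the sequence as a constant and put $\lambda_k=1$ for the remaining indices. Thus
\eqref{eq:nit} and \eqref{eq:range} always hold for all $k\geq1$.

\section{Convergence Analysis} \label{sec:conv}

\subsection{Strong convergence} \label{ssec:proof}

We first estimate the decrease of the error over any number of steps.

\begin{proposition} \label{prop:gain}
Let $(x_k)$ satisfy \eqref{eq:nit} with arbitrary multipliers $\lambda_k>0$, and let
$Az=y$. Then
\begin{equation} \label{eq:gain}
\norm{x_k-x_m}^2 \ \leq \ \norm{x_k-z}^2-\norm{x_m-z}^2 \, , \qquad 0\leq k<m \, .
\end{equation}
\end{proposition}

\begin{proof}
Put $B:=A^*A$ and $e_k:=x_k-z$. Subtracting $z$ from \eqref{eq:nit} and applying
$I+\lambda_kB$ gives $e_{k-1}=(I+\lambda_kB)\,e_k$. Hence
\begin{equation} \label{eq:back}
e_k \ = \ (I+\lambda_{k+1}B)\cdots(I+\lambda_mB)\,e_m
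    \ = \ e_m+\sum_{j=1}^{m-k}c_j\,B^je_m \, , \qquad \text{with all } c_j\geq0 \, .
\end{equation}
Each $\ip{B^je_m}{e_m}$ is a square, namely $\norm{B^ie_m}^2$ if $j=2i$ and
$\norm{AB^ie_m}^2$ if $j=2i+1$. Therefore $\ip{e_k}{e_m}\geq\norm{e_m}^2$, and
\[
\norm{e_k-e_m}^2 \ = \ \norm{e_k}^2-2\ip{e_k}{e_m}+\norm{e_m}^2
\ \leq \ \norm{e_k}^2-\norm{e_m}^2 \, . \qedhere
\]
\end{proof}

\begin{theorem}[{\cite[Theorem~3.5]{BLS}}] \label{th:main}
Under (A1) and (A2), every sequence $(x_k)$ generated by the rrNIT method with
exact data (Algorithm~1) converges strongly to a point $x^*\in X$ with $Ax^*=y$.
\end{theorem}

\begin{proof}
Fix a solution $z$. By \eqref{eq:gain}, the nonnegative numbers $\norm{x_k-z}^2$ are
nonincreasing, so they converge. By \eqref{eq:gain} again, $(x_k)$ is a Cauchy
sequence. Its limit $x^*$ satisfies $Ax^*=y$, because
$\norm{Ax_k-y}\leq p^k\norm{Ax_0-y}\to0$ by \eqref{eq:range}.
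\end{proof}

\subsection{Remarks} \label{ssec:remarks}

The proof of the theorem is complete, and it depends on nothing below.

\paragraph{By-products.}
The same computation identifies the limit, which is left unspecified in
\cite[Theorem~3.5]{BLS}. It also recovers the part of the Brill--Schock theorem on
which the original proof rests. Both conclusions are classical.

\begin{corol} \label{cor:limit}
Under the assumptions of Proposition~\ref{prop:gain},
\begin{equation} \label{eq:res}
\norm{Ax_m-y}^2 \ \leq \ \frac{\norm{x_0-z}^2}{4\,(\lambda_1+\dots+\lambda_m)} \, ,
\qquad m\geq1 \, .
\end{equation}
If \eqref{eq:range} holds for all $k$, or if $\sum\lambda_k=\infty$, then $(x_k)$
converges strongly to the solution of \eqref{eq:ip} nearest to $x_0$.
\end{corol}

\begin{proof}
For $k=0$, the first coefficient in \eqref{eq:back} is
$c_1=\lambda_1+\dots+\lambda_m$. Taking the inner product with $e_m$ and dropping
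the terms with $j\geq2$, we obtain
\[
c_1\norm{Ae_m}^2 \ \leq \ \ip{e_0}{e_m}-\norm{e_m}^2
\ \leq \ \norm{e_0}\,\norm{e_m}-\norm{e_m}^2 \ \leq \ \tfrac14\norm{e_0}^2 ,
\]
which is \eqref{eq:res}. So $Ax_k\to y$ under either hypothesis, and $(x_k)$
converges to a solution $x^*$ as in Theorem~\ref{th:main}. Setting $k=0$ in
\eqref{eq:gain} and letting $m\to\infty$ gives
$\norm{x_0-x^*}^2+\norm{x^*-z}^2\leq\norm{x_0-z}^2$ for every solution $z$. Hence
every solution other than $x^*$ is strictly farther from $x_0$.
\end{proof}

Applied to a single step starting at $x_{k-1}$, estimate \eqref{eq:res} shows that
all sufficiently large $\lambda_k$ are accepted in step [2.2]. In particular,
Algorithm~1 can always be carried out.

\paragraph{Comparison with earlier proofs.}
The original proof passes from the decay of the residual to a lower bound for the
multipliers \cite[Lemmas~2.2 and~2.4, Corollary~2.5]{BLS}, and leaves the
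convergence itself to \cite{BS}. None of this is needed in
Subsection~\ref{ssec:proof}, where only the sign of the multipliers matters.

The operator-theoretic route needs the positivity of a product of commuting
positive operators, which is usually proved with square roots or with an infinite
sum of squares. In the backward form \eqref{eq:back}, the required quantity is
already a finite sum of squares with nonnegative weights.

The Br\'ezis--Lions argument, specialized to the present setting, runs as follows.
\begin{enumerate}
\item[(i)] From the convexity of $u\mapsto\norm{Au}^2$ and the optimality condition
of step $j$, one derives
\[
\norm{u-e_j}^2-\norm{u-e_{j-1}}^2 \ \leq \
\lambda_j\big(\norm{Au}^2-\norm{Ae_j}^2\big) \qquad \text{for all } u\in X .
\]
\item[(ii)] One chooses the reflected point $u=-e_m$. By evenness and the
monotonicity of the residuals, the right-hand side is nonpositive for $j\leq m$.
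\item[(iii)] Chaining these inequalities gives $2\norm{e_m}\leq\norm{e_k+e_m}$.
\item[(iv)] The parallelogram law gives
$\norm{e_k-e_m}^2\leq2\big(\norm{e_k}^2-\norm{e_m}^2\big)$.
\end{enumerate}
That argument is itself short, and it covers nonquadratic even convex functions,
which ours does not. For the linear problem \eqref{eq:ip}, however, the expansion
\eqref{eq:back} replaces steps (i)--(iii): there is no auxiliary inequality to
derive, no test point to choose and no comparison of residuals. It also removes
the factor $2$ in (iv), which is why the limit could be read off directly from
\eqref{eq:gain}.

\section{Conclusions} \label{sec:concl}

For a solvable bounded linear equation in Hilbert spaces with exact data, the two
assertions of the rrNIT convergence theorem have separate and elementary causes.
The iterates converge because the multipliers are positive, so that the backward
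recursion \eqref{eq:back} has nonnegative coefficients. The limit is a solution
because the range-relaxed rule drives the residual to zero.

\begin{thebibliography}{9}

\bibitem{BLS}
R.~Boiger, A.~Leit\~ao and B.~F.~Svaiter,
\emph{Range-relaxed criteria for choosing the Lagrange multipliers in nonstationary
iterated Tikhonov method}, IMA J. Numer. Anal. \textbf{40} (2020), 606--627.
Numbering as in arXiv:2011.05372.

\bibitem{BL}
H.~Br\'ezis and P.-L.~Lions, \emph{Produits infinis de r\'esolvantes},
Israel J. Math. \textbf{29} (1978), 329--345.

\bibitem{BS}
M.~Brill and E.~Schock, \emph{Iterative solution of ill-posed problems: a survey},
in: Model Optimization in Exploration Geophysics (A.~Vogel, ed.), Vieweg,
Braunschweig, 1987. Cited here as quoted in \cite{BLS}.

\bibitem{Br}
R.~E.~Bruck, \emph{Asymptotic convergence of nonlinear contraction semigroups in
Hilbert space}, J. Funct. Anal. \textbf{18} (1975), 15--26.

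\bibitem{HG}
M.~Hanke and C.~W.~Groetsch, \emph{Nonstationary iterated Tikhonov regularization},
J. Optim. Theory Appl. \textbf{98} (1998), 37--53.

\bibitem{HNS}
M.~Hanke, A.~Neubauer and O.~Scherzer, \emph{A convergence analysis of the Landweber
iteration for nonlinear ill-posed problems}, Numer. Math. \textbf{72} (1995), 21--37.

\bibitem{PS}
J.~Peypouquet and S.~Sorin, \emph{Evolution equations for maximal monotone operators:
asymptotic analysis in continuous and discrete time}, J. Convex Anal. \textbf{17}
(2010), 1113--1163. Numbering as in arXiv:0905.1270.

\bibitem{RLM}
J.~C.~Rabelo, A.~Leit\~ao and A.~L.~Madureira, \emph{On inertial iterated Tikhonov
methods for solving ill-posed problems}, Inverse Problems \textbf{40} (2024).
Numbering as in arXiv:2401.15213.

\bibitem{RN}
F.~Riesz and B.~Sz.-Nagy, \emph{Functional Analysis}, Ungar, New York, 1955.

\end{thebibliography}

\end{document}
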